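# Blind Separation of Generic Convolutive Sparse Mixtures: The Exact Noiseless Record Length

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider $m$ noiseless mixtures of $n$ sparse sources through unknown filters of length $L$, where $n$ may exceed $m$. The filters and the nonzero amplitudes are generic but need not be statistically independent. We give conditions on the activity pattern under which one finite record determines $n$, $L$, the filters and the sources, up to permutation, scaling and a few source values at the ends. The number of active sources has to be below $m$ only on average.

Suppose the active sets are independent and identically distributed in time, with mean size $\rho<m$, and that silence and each single source have positive probability. For fixed $m,n$ and $L\to\infty$, recovery then has a sharp threshold at record length $(mn+\rho)L/(m-\rho)$. We find the limiting success probability throughout the transition. For known $n$ and $L$, records longer by a factor $1+2/n$ ensure that an unrestricted sparsest representation is also correct. Our recovery algorithm is an exhaustive search.

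## 1. INTRODUCTION

In acoustics, seismology and neural recording, a sensor receives each source together with its echoes. The data then have the form

$$x(t)=\sum_{\ell=0}^{L-1}A(\ell)\,s(t-\ell),\qquad t=1,\dots,T,\tag{1}$$

with unknown $A(\ell)\in\mathbb R^{m\times n}$ and $s(t)\in\mathbb R^n$. We abbreviate this as $x=A*s$. The record is an excerpt of an ongoing signal, with no periodicity or zero padding.

For $L=1$, Georgiev, Theis and Cichocki [1] proposed sparseness as a substitute for both independence and missing sensors. Their model allows at most $m-1$ active sources at each instant. For $n>m$ this cannot be improved, since any $m$ independent columns explain a given sample. For convolutive mixtures, three questions arise:

1) How sparse must the sources be?

2) How long must the record be?

3) Is the sparsest representation of the data the true one?

We answer them for generic filters and amplitudes. In the random model described in the abstract, the limit on each instant is replaced by $\rho<m$, and the required record length is

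$$T^*=\frac{mn+\rho}{m-\rho}\,L.\tag{2}$$

This is where the $mT$ observations overtake the roughly $mnL+\rho(T+L)$ unknowns. Above $T^*$, recovery needs no knowledge of $n$, $L$ or the supports, and it includes instants at which all sources are active. Below $T^*$, the filters cannot be recovered even from known supports.

Uniqueness for instantaneous mixtures has been developed and sharpened in [2–4], and [5] studies it through rigidity and parameter counts. For mixtures with delays or echoes, we refer to [6] for disjoint time–frequency supports and to [7, 8] for known filters. Higher-order statistics identify filters asymptotically for independent inputs [9]. Optimal sample counts for blind deconvolution are known for sparsity in generic bases [10, 11], which excludes sparsity in time; see [12] for obstructions in that case. For one source, one sensor and a random filter, [13] gives an efficient algorithm at densities up to about $L^{-3/4}$, with records of polynomial length. We know of no earlier result that reaches the parameter count for (1).

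Two ingredients come from elsewhere. Lemma 1 is a form of the superregularity used for convolutional codes [14, 15], where errors are likewise counted over windows [16]. The use of transcendence degree to show that a competing solution is generic comes from rigidity theory [17]. The new steps are a specialization of the sources that attains the parameter count (Lemma 3), and an induction that identifies the filters one tap at a time. Each identified tap frees enough of the record to identify the next.

Section 2 gives deterministic identifiability conditions and a nearly matching converse. Section 3 treats sparsest representations, and Section 4 derives (2).

## 2. BLIND SOURCE SEPARATION

The source instants in (1) form the integer interval $\mathbb T=[2-L,T]$. The *pattern* of $s$ is $\Omega=\{(i,t):s_i(t)\ne0\}$. Apart from scaling, the pair $(A,s)$ has

$$N=n(mL-1)+|\Omega|$$

parameters. For an interval $J\subset\mathbb T$, let $k(J)$ count the elements of $\Omega$ with time in $J$, and put

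$$\Delta(J)=m|J|-k(J),\qquad \sigma(p)=mp-k([2-L,p]).$$

We use three terms.

- An interval $J$ is *light* if $\Delta(J)\ge0$.
- An instant $t$ is a *pause* if no source is active at $t$, and every interval ending at $t-1$ or starting at $t+1$ is light.
- An instant $t$ is a *solo* of source $i$ if only that source is active at $t$, and $t-1$ and $t+1$ are pauses.

An interval containing a pause has $\Delta\ge m$. An interval that starts or ends at a solo is light. These notions concern the sources only: even at a pause, the sensors hear everything emitted during the previous $L-1$ instants.

Fix an integer $g\ge2$. We assume $L>2ng$ throughout, and call a pattern or pair *admissible* if it satisfies this inequality and:

**B1)** any $g$ consecutive instants of $\mathbb T$ contain a solo of every source;

**B2)** for every source $i$ and every $2\le \ell<L$, there is a solo $t$ of $i$ such that $t+\ell$ is a pause in $(T-g,T]$;

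**B3)** $mT-|\Omega|\ \ge\ mnL+m(n+5)g$.

By B1), any $g$ consecutive instants contain a pause.

A pair is *generic* if, after scaling so that $A_{1i}(0)=1$ for all $i$, its $N$ remaining parameters are algebraically independent over $\mathbb Q$. We always scale generic pairs in this way. For each pattern, almost every pair is generic.

The matrices below have entries polynomial in $(A,s)$, and rescaling the sources only rescales their columns. So if such a matrix has independent columns at one pair supported in $\Omega$, it has independent columns at every generic pair with pattern $\Omega$.

### 2.1. Filter identification

**Theorem 1 (Identifiability conditions).** *Let $(A,s)$ be generic and admissible, and let $x=A*s$. Among all admissible representations of $x$, with any number $n'$ of sources and any filter length $L'$, let $(A',s')$ have the fewest parameters. Then $n'=n$, $L'=L$, and $A'=A$ up to permutation and scaling of the sources.*

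The competing representations are not assumed to be generic.

**Algorithm for identification of the filters**

1) List the admissible triples $(n',L',\Omega')$ by increasing number of parameters. By B3), the list is finite.

2) For each triple, decide whether the polynomial system $x=A'*s'$ has a real solution with pattern $\Omega'$.

3) Return a solution of the first solvable system.

The proof needs four lemmas. Write $a_i(\ell)$ for column $i$ of $A(\ell)$, taken to be zero outside $0\le\ell<L$. The *response* of $(i,t)$ is the vector $c_{i,t}=(a_i(u-t))_{u=1}^T$. Its *time* is $t$ and its *window* is $[t,t+L-1]$. Let $C$ be the span of the responses of $\Omega$. A set of responses is *independent on $I$* if their restrictions to the instants in $I$ are linearly independent.

**Lemma 1.** *For generic $A$, a set $\Gamma$ of responses is independent on $I\subset[1,T]$ if and only if each response can be assigned an instant of $I$ in its window, with no instant used more than $m$ times.*

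*If $I$ is an interval, this is equivalent to the following: every interval $[p,q]$ contains the times of at most $m\,|[p,q+L-1]\cap I|$ elements of $\Gamma$.*

**Proof.** A nonzero term of a nonzero maximal minor gives an assignment.

Conversely, an assignment selects $|\Gamma|$ rows and matches the responses to them within their windows. Place row $(r,u)$, for sensor $r$ and instant $u$, at position $u+r/(m+1)$. Place response $(i,t)$ at $t+i/(n+1)$. Uncrossing two matched pairs keeps both within their windows, so the increasing matching also respects the windows. Set

$$A_{ri}(\ell)=\tau^{(\ell+r/(m+1)-i/(n+1))^2}.$$

The exponent of $\tau$ in a term of the minor is the sum of squared distances between matched positions. The increasing matching is its unique minimizer, so the minor is nonzero for small $\tau>0$.

The last statement follows from Hall's theorem. Indeed, any set of responses splits into groups whose windows cover disjoint intervals of the form $[p,q+L-1]$. ∎

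**Lemma 2.** *Let $A$ be generic, and suppose any $g$ consecutive instants contain a pause.*

*(a) Suppose all intervals starting at $\alpha$ or ending at $\beta$ are light. Let $I=[\alpha+L-1,\gamma]\subset[1,T]$ be nonempty, with $\gamma\ge\beta$ and $k([\alpha,\beta])\le m|I|$. Then the responses of $\Omega$ with times in $[\alpha,\beta]$ are independent on $I$.*

*(b) Suppose $|\Omega|<mT$, and add at most one response to those of $\Omega$. Then every minimal dependent subset lies entirely before the first pause of $\Omega$ or entirely after the last.*

**Proof.** Every nonempty interval $J$ satisfies $k(J)<m(|J|+L-1)$, because either it contains a pause or $k(J)<ng<L$. For $J=[p,q]\subset[\alpha,\beta]$ we have

$$|[p,q+L-1]\cap I|=\min\{\,|J|+L-1,\ |I|,\ q-\alpha+1,\ \gamma-p+1\,\}.\tag{3}$$

Under the hypotheses of (a), $k(J)$ is at most $m$ times each of these four numbers. Lemma 1 applies.

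For (b), use (3) with $\alpha=2-L$ and $\beta=\gamma=T$. A minimal dependent set violates the condition of Lemma 1 on some $J=[p,q]$, and by minimality all its times lie in $J$. Hence $k(J)$ is at least $m$ times one of the four numbers. The first two are excluded. So $[2-L,q]$ or $[p,T]$ has $\Delta\le0$, and that interval contains no pause. ∎

Call a pair *reduced* if its responses are independent on $[1,T]$. A generic pair satisfying B1) and $|\Omega|<mT$ can be reduced by choosing a basis among its responses and expanding $x$ in it. By Lemma 2(b), this changes nothing from the first pause to the last. It preserves pauses, solos and B1)–B3). It also preserves genericity, since each retained amplitude changes by a $\mathbb Q(A)$-linear combination of discarded amplitudes.

Next we study the linearization of (1),

$$\delta A*s+A*\delta s=0,\qquad \delta s\text{ supported in }\Omega,\tag{4}$$

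where $\delta A$ has length $L$.

**Lemma 3.** *Let $(A,s)$ be generic and satisfy B1). In either of the following cases, each $\delta a_i$ is a multiple of $a_i$.*

*(a) Equation (4) holds on $[1,p]$, where $p\le T$. For some $0\le w<L$, we have $\delta A(\ell)=0$ for $\ell<w$, and*
$$\sigma(p)\ge mn(L-w)+m(n+3)g.$$

*(b) Equation (4) holds on $[1,T]\setminus[u,u+L-1]$ for some $u\in\mathbb T$, and*
$$\sigma(T)\ge m(n+2)L+m(n+6)g.$$

**Proof.** In case (b), put $w=0$.

*Step 1: a chain of solos.* Suppose $h\ge1$ sources are prescribed, and an interval $J=[\alpha,\beta]$ satisfies

$$\Delta(J)\ge hm(L-w)+mL+(h+2)mg.\tag{5}$$

Put $d_b=m(L-w)$ for $0\le b<h$, and $d_h=mL$. We construct solos $t_0<\dots<t_{h+1}$ in $J$, where $t_1,\dots,t_h$ belong to the prescribed sources, such that

$$\Delta((t_b,t_{b+1}])\ge d_b,\qquad 0\le b\le h.\tag{6}$$

The function $f(t)=\Delta([\alpha,t])$ increases by at most $m$ per instant. Choose $t_0$ among the first $g$ instants of $J$, so that $f(t_0)\le mg$. Given $t_b$, let $z$ be the first later instant with $f(z)\ge f(t_b)+d_b$. Choose a solo $t_{b+1}\in[z,z+g-1]$ of the required source. Since $(z,t_{b+1}]$ is light,

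$$f(t_b)+d_b\le f(t_{b+1})<f(t_b)+d_b+mg.$$

By induction and (5), the right side is at most $f(\beta)$. This ensures at each stage that $z$ exists and that $[z,z+g-1]\subset J$.

*Step 2: independence between the solos.* Divide $R=[t_0+L,\,t_{h+1}-1]$ into the *blocks*

$$[t_b+w,\ t_b+L-1],\qquad 1\le b\le h,$$

and the *gaps*

$$I_b=[t_b+L,\ t_{b+1}+w-1]\quad(0\le b<h),\qquad I_h=[t_h+L,\ t_{h+1}-1].$$

Inequality (6) says that $k((t_b,t_{b+1}])\le m|I_b|$. In particular, the gaps are nonempty and the blocks are disjoint.

Only responses with times in $(t_0,t_{h+1})$ meet $R$. Let $\Omega^*$ consist of these responses of $\Omega$, omitting those at $t_1,\dots,t_h$ if $w=0$.

The elements of $\Omega^*$ with times in $(t_b,t_{b+1}]$ are independent on $I_b$. This is Lemma 2(a) for the source interval starting at $t_b+1$. That interval ends at $t_{b+1}$ if $w\ge1$ and $b<h$, and at $t_{b+1}-1$ otherwise. Joining the assignments supplied by Lemma 1 shows that $\Omega^*$ is independent on the union of the gaps.

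*Step 3: case (a).* Since $\Delta([2-L,p])=\sigma(p)+m(L-1)$, the interval $[2-L,p]$ contains a chain with $h=n$, in which $t_i$ is a solo of source $i$. If $w=0$, subtract multiples of the scaling solutions $(\delta a_i,\delta s_i)=(a_i,-s_i)$ to arrange that $\delta s_i(t_i)=0$.

On $R$, equation (4) is now a linear system in the taps $\delta A(\ell)$ with $\ell\ge w$ and the values of $\delta s$ on $\Omega^*$. It suffices to show that its matrix has independent columns at one pair.

Keep $A$ generic, and let $s_i$ be the unit spike at $t_i$. Then $\delta A*s$ vanishes on the gaps, so Step 2 gives $\delta s=0$ on $\Omega^*$. On the $i$-th block, the equations now say that the remaining taps of $\delta a_i$ vanish.

*Step 4: case (b).* Put $Q=m(L+g)$, so that (5) reads $\Delta(J)\ge(h+1)Q+mg$. For $J_1=[2-L,u]$ and $J_2=[u+1,T]$,

$$\Delta(J_1)+\Delta(J_2)=\sigma(T)+m(L-1)\ge(n+3)Q+2mg.$$

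The two integers $\lfloor(\Delta(J_b)-mg)/Q\rfloor-1$ therefore have sum at least $n$. We can thus distribute the sources between a chain in $J_1$ and a chain in $J_2$, omitting a chain that receives no source. Their sets $R$ are disjoint and avoid $[u,u+L-1]$. Their sets $\Omega^*$ are also disjoint. The argument of Step 3 applies to the unions. ∎

We now compare two pairs, using primes for the second. Let $r(q)$ be the dimension of the restriction of $C$ to $[1,q]$. Say that the pairs *agree beyond $p$* if:

- $r(q)-r'(q)$ is constant for $p\le q\le T$;
- the responses of $\Omega$ with times after $p$ lie in $C'$, and those of $\Omega'$ with times after $p$ lie in $C$.

Put $p_w=T-g-w-1$. Since $\sigma$ increases by at most $m$ per instant, B3) gives

$$\sigma(p_w)\ge mn(L-w)+m(n+3)g>0,\qquad 0\le w<L.\tag{7}$$

**Lemma 4.** *Let both pairs be generic and reduced, with $(A,s)$ admissible and $L'\ge2$.*

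*(a) If they agree beyond $p_0$, there is an injection $\pi$ with $a_i(\ell)=a'_{\pi(i)}(\ell)$ for all $i$ and $\ell=0,1$.*

*(b) Let $n'=n$ and $2\le w<L$. If $A(\ell)=A'(\ell)$ for $\ell<w$ and the pairs agree beyond $p_w$, then $A(w)=A'(w)$.*

**Proof.** Let $p$ be $p_0$ in (a) and $p_w$ in (b). Since $(A,s)$ is reduced, Lemma 1 and (3) show that all intervals starting at $2-L$ are light. If $u>p$ is a pause, then $\sigma(u-1)\ge\sigma(p)>0$. By Lemma 2(a), the responses of $\Omega$ before $u$ are independent on $[1,u-1]$. No source is active at $u$, so

$$y\in C,\quad y=0\text{ on }[1,u-1]\quad\Longrightarrow\quad y(u)=0.\tag{8}$$

Let $t\ge p+2$ be a solo of source $i$. Applying this independence at the pauses $t-1$ and $t+1$ gives

$$r(t-1)=r(t-2),\qquad r(t+1)=r(t-1)+1.\tag{9}$$

The same equalities hold for $r'$.

We claim that the responses of $\Omega'$ with times at most $t-1$ are independent on $[1,t-2]$. Otherwise, take a minimal dependent subset $\Gamma$, and let $y$ be a nontrivial combination of it that vanishes on $[1,t-2]$. Since the second pair is reduced, $y\neq0$. Hence the window of some $e\in\Gamma$ contains $t-1$. Assign $\Gamma\setminus\{e\}$ to $[1,t-2]$, and assign $e$ to $t-1$. By Lemma 1, $\Gamma$ is independent on $[1,t-1]$, so $y(t-1)\ne0$. This contradicts $r'(t-1)=r'(t-2)$.

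It follows that the vectors of $C'$ vanishing before $t$ are exactly the combinations of responses of $\Omega'$ with times at least $t$. By (9), their restrictions to $\{t,t+1\}$ form a line. This line contains $(a_i(0),a_i(1))$, because $c_{i,t}\in C'$. As $a_i(0)\ne0$, some source $j$ of the second pair is active at $t$. Its first two taps span the same line, and our scaling gives

$$a'_j(0)=a_i(0),\qquad a'_j(1)=a_i(1).\tag{10}$$

For (a), take a solo of each source in $(T-g,T]$. Different generic filters have different taps at lag $1$, so the resulting map $i\mapsto j$ is injective.

For (b), take the solo $t$ supplied by B2) for lag $w$. Then $t\ge p_w+2$, and (10) forces $j=i$. Therefore $y=c'_{i,t}-c_{i,t}$ lies in $C$ and vanishes before the pause $t+w$. By (8), $a'_i(w)-a_i(w)=y(t+w)=0$. ∎

**Proof of Theorem 1.** We may assume that $(A,s)$ is reduced. Minimality still gives $N'\le N$. We use a standard fact: in a finitely generated extension $K/F$ of characteristic zero, an element is algebraic over $F$ if and only if every $F$-derivation of $K$ annihilates it.

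*The competitor is generic.* Let $D$ be a derivation of $\mathbb Q(A,s)$ with $Dx=0$. Then $(DA,Ds)$ solves (4). Lemma 3(a) and $A_{1i}(0)=1$ give $DA=0$, and independence of the responses gives $Ds=0$. Thus $\mathbb Q(A,s)$ is algebraic over $\mathbb Q(x)$, which therefore has transcendence degree $N$.

Scale each nonzero filter of $A'$ so that one of its entries is $1$. The entries of $x$ lie in a field generated by at most $N'$ remaining parameters. Hence $N'=N$, no filter is zero, and these parameters are algebraically independent. They are in particular nonzero, so we can pass to our usual scaling, and $(A',s')$ is generic. It is also reduced, since otherwise fewer parameters would suffice.

Both pairs are now generic, reduced and admissible. By symmetry, assume $L\ge L'$.

*Common taps imply agreement.* Let $w=0$, or suppose that $n=n'$, that $2\le w\le\min(L',L-1)$, and that the first $w$ taps coincide. Put

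$$F_q=\mathbb Q\big(A(0),\dots,A(w-1),\ x(1),\dots,x(q)\big),\qquad p=p_w.$$

By (7), Lemma 3(a) and the derivation criterion, $A$ is algebraic over $F_p$. So is $A'$, by the same argument if $w<L'$ and trivially if $w=L'$.

Over $\mathbb Q(A)$, the entries of $x(1),\dots,x(q)$ are linear forms of rank $r(q)$ in independent variables. The same holds for the second pair. Thus, for $q\ge p$,

$$n(mL-1)+r(q)=\operatorname{trdeg}_{\mathbb Q}F_q=n'(mL'-1)+r'(q).$$

So $r-r'$ is constant in this range.

Let $K$ be generated by $A$, $A'$ and the amplitudes of $s$ up to time $p$. It is algebraic over the field generated by $A$ and those amplitudes, since that field contains $F_p$. The later amplitudes of $s$ are therefore algebraically independent over $K$.

The space $C'$ is defined by linear forms $\lambda$ with coefficients in $K$. Each of them satisfies

$$0=\lambda(x)=\sum_{t\le p}\sum_i s_i(t)\lambda(c_{i,t})+\sum_{t>p}\sum_i s_i(t)\lambda(c_{i,t}).$$

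The first sum and all the numbers $\lambda(c_{i,t})$ lie in $K$. Hence $\lambda(c_{i,t})=0$ whenever $(i,t)\in\Omega$ and $t>p$, and these responses lie in $C'$. Exchanging the pairs, we conclude that they agree beyond $p_w$.

*Induction.* Take $w=0$. Lemma 4(a), applied in both directions, gives $n=n'$ and equality of the first two taps after a permutation. Lemma 4(b) then gives $A(w)=A'(w)$ successively for $w=2,\dots,\min(L',L-1)$. If $L>L'$, we obtain $A(L')=0$, contrary to genericity. Hence $L=L'$ and $A=A'$. ∎

### 2.2. Identification of sources

**Theorem 2 (Source recovery).** *Let $(A,s)$ be generic and satisfy B1) and $|\Omega|<mT$. Every sparsest solution of $A*s'=x$ equals $s$ from the first pause to the last, and in particular outside the first and last $g$ instants of $\mathbb T$. In Theorem 1, the same holds for $s'$ after permutation and scaling.*

**Proof.** Reduce $(A,s)$. In both situations $|\Omega'|\le|\Omega|$. The space $C'$ is defined over $\mathbb Q(A)$ and contains $x$. The amplitudes of $s$ are algebraically independent over that field, so $C\subset C'$, as in the preceding proof. Comparing dimensions gives $C=C'$.

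Expand each response of $\Omega'\setminus\Omega$ in the basis $\Omega$. By Lemma 2(b), that response and all responses in its expansion lie before the first pause or after the last. Substituting these expansions into $A*s'$ expresses $x$ in the basis $\Omega$ without changing any coefficient between those pauses. These coefficients are therefore those of $s$. ∎

The exception at the ends is unavoidable. For example, $s(T)$ enters only $m$ equations.

### 2.3. Necessity of the count

Condition B3) is sharp up to $O(mng)$ scalar observations.

**Theorem 3 (Non-identifiability).** *Suppose $\Omega$ contains a pattern $\Omega_0$ that satisfies B1) and*
$$mT-|\Omega_0|\le mnL-2ng.$$
*Then any measurable rule, even one given $n$, $L$ and $\Omega$, recovers $A$ up to permutation and scaling only on a null set of pairs with pattern $\Omega$.*

**Proof.** Choose $\min(|\Omega_0|,mT-1)$ elements of $\Omega_0$. Every pause of $\Omega_0$ remains a pause. By Lemma 2(b), deleting the elements in the first and last $g-1$ instants leaves independent responses. So, for generic $A$,

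$$\dim C\ge\min(|\Omega_0|,mT-1)-2n(g-1).$$

The hypothesis and $L>2ng$ now give $n(mL-1)+\dim C>mT$.

Work with scaled pairs. On an open set of full measure, both $\dim C$ and the Jacobian rank of $(A,s)\mapsto x$ take their maximal values. At each point of this set, some vector in the kernel of the Jacobian has $\delta A\ne0$. Otherwise the rank would be $n(mL-1)+\dim C>mT$.

The constant rank theorem gives local coordinates $(\xi,\eta)$ in which $x$ depends only on $\xi$ and $\partial A/\partial\eta\ne0$. For fixed $\xi$, the rule is correct for at most finitely many values of $A$, and these are attained on a null set of $\eta$. Fubini's theorem finishes the proof. ∎

## 3. SPARSE COMPONENT ANALYSIS

Theorem 1 searches among admissible patterns. With data for two more filters, no restriction on the competing pattern is needed.

**Theorem 4 (Sparsest representation).** *Let $(A,s)$ be generic and satisfy B1), B2) and*
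$$mT-|\Omega|\ge m(n+2)L+m(n+6)g.$$
*Among all real representations $x=A'*s'$ with $n$ sources and filters of length $L$, take one with the fewest nonzero source values. Then, up to permutation and scaling, $A'=A$, and $s'=s$ outside the first and last $g$ instants of $\mathbb T$.*

**Proof.** Reduce $(A,s)$. The first step in the proof of Theorem 1 did not use admissibility of the competitor. It shows that $(A',s')$ is generic and reduced, that $|\Omega'|=|\Omega|$, and that $A$ and $s$ are algebraic over $\mathbb Q(A',s')$.

For $(j,u)\in\Omega'$, the derivation $D=\partial/\partial s'_j(u)$ therefore extends to $\mathbb Q(A',s',A,s)$. Applying it to $A'*s'=A*s$ gives

$$c'_{j,u}=DA*s+A*Ds.$$

The left side vanishes outside $[u,u+L-1]$. Lemma 3(b) and our scaling give $DA=0$, so $c'_{j,u}\in C$.

Thus $C'\subset C$, and equality follows by dimension. The pairs consequently agree beyond every $p$. Lemma 4, which does not require the second pair to be admissible, identifies all the taps in succession. Theorem 2 identifies the sources. ∎

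## 4. RANDOMLY ACTIVE SOURCES

Let the active sets $E_t\subset\{1,\dots,n\}$ be independent with a common law $\mu$, where $\mu(\emptyset)>0$ and $\mu(\{i\})>0$ for every $i$. Let $\rho$ and $v$ be the mean and variance of $|E_t|$. Given the pattern, the taps and nonzero amplitudes may have any joint density. Write $\Phi$ for the standard normal distribution function.

**Theorem 5 (Exact record length).** *Fix $m$, $n$, $\mu$ and $\kappa>1$. Let $L\to\infty$ with $L\le T\le L^\kappa$, and put $g=\lceil\log^3T\rceil$.*

*(i) Suppose $\rho<m$ and $(T-T^*)/\sqrt L\to y\in[-\infty,\infty]$. The algorithm of Section 2 achieves the recovery described in Theorems 1 and 2 with probability tending to*
$$\Phi\!\left(y\sqrt{\frac{(m-\rho)^3}{v\,m(n+1)}}\right).$$
*No measurable rule recovers the filters with asymptotically greater probability, even if it is given $n$, $L$ and $\Omega$.*

*(ii) Suppose $\rho<m$ and $T\ge(1+\varepsilon)(mn+2m+\rho)L/(m-\rho)$ for a fixed $\varepsilon>0$. Then the conclusion of Theorem 4 holds with probability tending to one.*

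*(iii) If $\rho\ge m$ and $T=O(L)$, every measurable rule recovers the filters with probability tending to zero.*

**Proof.** The pair is generic almost surely. Assume first that $\rho<m$, and extend $(E_t)$ independently to all integers. We show that B1) and B2) hold with probability tending to one.

Let $g_0=\lceil\log^{3/2}T\rceil$. By Hoeffding's inequality, an interval of length $h$ fails to be light with probability at most $\exp(-2h(m-\rho)^2/n^2)$. So, with probability tending to one, all intervals in $\mathbb T$ of length at least $g_0$ are light. Call this event $G$.

The walk with increments $|E_t|-m$ has negative drift, so its supremum is finite almost surely. Starting it with sufficiently many empty sets shows that it stays nonpositive forever with some probability $\beta>0$.

For $u<t$, consider the event that:

- $E_u=\{i\}$ and $E_{u-1}=E_{u+1}=E_t=\emptyset$;
- all intervals shorter than $g_0$ that end at $u-2$ or $t-1$, or start at $u+2$ or $t+1$, are light.

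On $G$, this event makes $u$ a solo of $i$ and $t$ a pause, provided $[u-1,t]\subset\mathbb T$.

Condition on the first requirement. The prescribed instants contribute nonpositive increments, so each of the four lightness requirements has probability at least $\beta$. All four are decreasing events in the remaining independent variables $|E_z|$. Such events are positively correlated by Harris's inequality. The whole event therefore has probability at least $\mu(\emptyset)^3\mu(\{i\})\beta^4$, uniformly in $t-u$.

Each requirement of B1), using $t-u=1$, and each requirement of B2) offers at least $g-2$ translates of this event. A translate depends only on instants within distance $g_0+1$ of $u$ or $t$. We can therefore select a number of mutually independent translates proportional to $g/g_0$. All of them fail with probability at most $\exp(-c\log^{3/2}T)$, for some $c>0$. There are $O(T)$ requirements, so a union bound proves the claim.

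It remains to examine $Z=mT-|\Omega|-mnL$. Its mean is $(m-\rho)(T-T^*)+\rho$, and its variance is $v(T+L-1)$. Given B1) and B2), Theorems 1 and 2 give success when $Z\ge m(n+5)g$. Theorem 3 gives almost sure failure when $Z\le-2ng$. Since $g=o(\sqrt L)$ and $T^*+L=m(n+1)L/(m-\rho)$, the central limit theorem proves (i). The law of large numbers and Theorem 4 prove (ii).

For (iii), delete active entries independently with a fixed probability. Choose it so that the new mean is below $m$, but so close to $m$ that the new threshold (2) exceeds $2T$. With probability tending to one, the remaining pattern serves as $\Omega_0$ in Theorem 3. ∎

### 4.1. Complete case

Take one sensor and one source, active with probability $\theta\in(0,1)$. This is sparse blind deconvolution, and

$$T^*=\frac{1+\theta}{1-\theta}\,L.$$

Every fixed density below one is identifiable from a record of linear length. For $\theta=1/2$, the threshold is $3L$.

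### 4.2. Overcomplete case

One sensor separates three sources, each independently active with probability $1/4$, at threshold $15L$.

Two sensors separate six sources, each independently active with probability $0.3$, at threshold $69L$. Here about 58% of the instants have at least two active sources. In an instantaneous mixture, those source values would be undetermined even with a known mixing matrix. With long generic filters, they are recovered blindly.

## 5. CONCLUSION

For generic noiseless convolutive mixtures whose patterns satisfy B1) and B2), identifiability is decided by counting observations and unknowns, up to an error of $O(mng)$. In our random model this gives the threshold (2), and sparseness is required only on average.

We have not shown whether the two extra filters in Theorem 4 are necessary, or whether pauses and solos can be dispensed with. Efficient algorithms and quantitative noise bounds near the threshold also remain open.
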